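# SVM versus Least Squares SVM: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a theorem of Ye and Xiong on Support Vector Machines (SVM) and Least Squares SVM (LS-SVM). It states that for linearly independent training points, unregularized LS-SVM has the same decision function as the hard margin SVM under the Mahalanobis distance. We prove it by observing that the least squares loss is zero and then expanding one square. The proof covers the bias term, unequal class sizes and uniqueness, and it uses no matrix factorization, rank count or duality. We further show that the equivalence holds exactly when some affine function fits the labels. The Euclidean and multi-class versions follow from the same argument.

## 1 Introduction

The hard margin Support Vector Machine (SVM) [4] and the Least Squares SVM (LS-SVM) [8] are two standard ways to train a linear classifier. The first minimizes a norm under inequality constraints, and the second fits the labels by least squares. Ye and Xiong [9, Theorem 2.2] proved that the two coincide on linearly independent data, provided that LS-SVM is unregularized and the margin is measured in the Mahalanobis distance. Their proof has three stages. A singular value decomposition and a rank count show that each class projects to a single point. The description of SVM by closest points of convex hulls (see [2]) then gives the optimal direction. A final computation matches the scale and the bias.

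Several later works are closely related. Ahn and Marron [1] studied the projection of each class to a single point under the name *data piling*. Carmichael and Marron [3] used the Karush-Kuhn-Tucker conditions to show that a piling direction joining the two convex hulls is the SVM direction. Hsu, Muthukumar and Xu [6] used duality to characterize when every training point of an SVM without bias is a support vector. Pires and Branco [7] explain that whitening turns affinely independent points into a regular simplex.

The shortest related arguments that we know are due to Holstege, Wouters, van Giersbergen and Diks [5], who consider centered, whitened data and no bias term. They note that the objective is then proportional to the sum of squared margins, so unit margins are optimal whenever they are attainable [5, Section 3.2]. They also solve this problem for balanced classes by averaging the constraints and applying the Cauchy-Schwarz inequality [5, Appendix A.1]. In their setting the training scores sum to zero, so unit margins require classes of equal size.

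In this paper, we prove the full theorem of Ye and Xiong with no intermediate lemma. We start from the LS-SVM solution and read it in two ways. As a minimizer of the loss, it fits the labels and hence meets every margin constraint with equality. As a formula, it involves only the difference of the class centroids, so it can be compared with any competitor at those two points. Averaging the constraints appears in [5] and is implicit in [3], and expanding a square is the usual test for a point of minimum norm. Our contribution is to apply them directly to the least squares solution, which makes the rest of the earlier machinery unnecessary.

**Notation** We follow [9]. The Euclidean inner product and norm are $(u,v)$ and $\|u\|_2$. *Hard E-SVM* is the Euclidean hard margin SVM, and *Hard M-SVM* is its Mahalanobis counterpart.

### 1.1 An overview of Hard M-SVM and LS-SVM

Let $X=[x_1,\dots,x_n]\in\mathbb{R}^{d\times n}$ hold the training points and let $y\in\{-1,1\}^n$ hold their labels. The positive and negative classes $X_1,X_2$ have sizes $n_1,n_2\ge1$ and centroids $c_1,c_2$. Write $c$ for the centroid of all points, and

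$$S=\frac1n\sum_{i=1}^n(x_i-c)(x_i-c)^T$$

for the covariance matrix. Its pseudo-inverse $S^+$ defines

$$(u,v)_S=u^TS^+v,\qquad \|u\|_S^2=(u,u)_S .$$

Since $S^+$ is symmetric positive semi-definite, $\|u\|_S=0$ if and only if $S^+u=0$.

Hard M-SVM is the problem

$$\min_{w,b}\ \|w\|_S^2\quad\text{subject to}\quad y_i\big((x_i,w)_S+b\big)\ge1\ \text{ for all } i, \tag{1}$$

with decision function $(x,w)_S+b$. Hard E-SVM is the same problem with the Euclidean inner product and norm.

LS-SVM, always unregularized here, minimizes

$$L(w,b)=\sum_{i=1}^n\big((x_i,w)+b-y_i\big)^2 .$$

Put

$$\kappa=\frac{2n_1n_2}{n^2}>0,\qquad m=\kappa\,(c_1-c_2).$$

As in [9], the LS-SVM solution is the minimizer

$$w^{LS}=S^+m,\qquad b^{LS}=\frac{n_1-n_2}{n}-(c,w^{LS}).$$

Its decision function is therefore

$$f^{LS}(x)=(x,w^{LS})+b^{LS}=(x,m)_S+b^{LS}. \tag{2}$$

For completeness, we check that this pair minimizes $L$ on every dataset. With residuals $r_i=(x_i,w)+b-y_i$, the minimizers of the convex function $L$ are the solutions of the normal equations

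$$\sum_i r_i=0,\qquad \sum_i r_i\,(x_i-c)=0. \tag{3}$$

The first gives $b=(n_1-n_2)/n-(c,w)$. The second then becomes

$$Sw=\frac1n\sum_i y_i(x_i-c)=\frac{n_1(c_1-c)-n_2(c_2-c)}{n}=m .$$

The vector $m$ lies in the span of the $x_i-c$, which is the range of $S$. Hence $S^+m$ solves this equation.

## 2 Hard M-SVM versus LS-SVM for binary-class classifications

We call two methods *equivalent* if their decision functions agree on all of $\mathbb{R}^d$. This is the sense in which [9] establishes the following main result.

**Theorem 2.1** (Ye and Xiong) *Suppose that $x_1,\dots,x_n$ are linearly independent. Then $(m,b^{LS})$ solves Hard M-SVM, and every solution $(w^M,b^M)$ satisfies $S^+w^M=w^{LS}$ and $b^M=b^{LS}$. In particular, LS-SVM and Hard M-SVM are equivalent.*

**Proof** By linear independence, $X^Tu=y$ has a solution $u$, so the minimum of $L$ is zero. Hence $f^{LS}(x_i)=y_i$ for all $i$, and by Eq. (2) the pair $(m,b^{LS})$ is feasible for (1).

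Let $(w,b)$ be any feasible pair, and consider the affine function

$$g(x)=(x,w)_S+b-f^{LS}(x)=(x,w-m)_S+b-b^{LS}.$$

The constraints say that $y_i\,g(x_i)\ge0$. Averaging over each class gives

$$g(c_1)\ \ge\ 0\ \ge\ g(c_2). \tag{4}$$

Since $m=\kappa(c_1-c_2)$,

$$\begin{aligned}\|w\|_S^2-\|m\|_S^2&=\|w-m\|_S^2+2\,(m,w-m)_S\\&=\|w-m\|_S^2+2\kappa\big(g(c_1)-g(c_2)\big).\end{aligned} \tag{5}$$

Both terms are nonnegative, so $(m,b^{LS})$ is optimal. If $(w,b)$ is also optimal, then $\|w-m\|_S=0$, that is, $S^+w=S^+m=w^{LS}$. Then $g$ is the constant $b-b^{LS}$, which is zero by Eq. (4). □

The auxiliary results of [9], Lemma 2.1 and Theorem 2.1 of that paper, now come out as consequences. Let $u$ and $v$ lie in the convex hulls of $X_1$ and $X_2$, respectively. The function $f^{LS}$ equals $1$ at $u$ and $c_1$, and $-1$ at $v$ and $c_2$. By Eq. (2),

$$(u-c_1,c_1-c_2)_S=(v-c_2,c_1-c_2)_S=0,\qquad \kappa\|c_1-c_2\|_S^2=2 .$$

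The Pythagorean identity gives $\|u-v\|_S\ge\|c_1-c_2\|_S$, and the largest margin between the classes is

$$\frac{2}{\|m\|_S}=\|c_1-c_2\|_S=\frac{n}{\sqrt{n_1n_2}} .$$

Linear independence was used only to make the loss zero. The next theorem shows that zero loss is the exact condition for equivalence.

**Theorem 2.2** *Hard M-SVM is feasible and equivalent to LS-SVM if and only if some affine function takes the value $y_i$ at $x_i$ for every $i$.*

**Proof** If such a function exists, then the minimum of $L$ is zero, and the proof of Theorem 2.1 applies from its second sentence on.

Conversely, equivalence gives $t_i=y_if^{LS}(x_i)\ge1$ for all $i$. By Eq. (3), the residuals of $f^{LS}$ are orthogonal to the values of every affine function on the training points. Hence

$$0=\sum_i\big(f^{LS}(x_i)-y_i\big)f^{LS}(x_i)=\sum_i(t_i-1)\,t_i .$$

Thus every $t_i$ equals $1$, and $f^{LS}$ fits the labels. □

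This condition covers all affinely independent data, and it allows a point to be repeated with the same label. Its necessity concerns decision functions, not decision boundaries. For the points $\pm1,\pm2\in\mathbb{R}$ labeled by their signs, LS-SVM gives $3x/5$ and Hard M-SVM gives $x$.

We next turn to the Euclidean distance. Ye and Xiong [9, Theorem 2.3] treat linearly independent data for which all nonzero eigenvalues of $S$ equal $\lambda$. Since $c_1-c_2$ lies in the range of $S$, their result is a special case of the one below. A related criterion for directions is given in [3].

**Theorem 2.3** *Suppose that some affine function fits the labels and that $S(c_1-c_2)=\lambda(c_1-c_2)$ for some $\lambda>0$. Then Hard E-SVM, Hard M-SVM and LS-SVM are equivalent.*

**Proof** Theorem 2.2 covers the last two methods. The function $f^{LS}$ fits the labels, so $(w^{LS},b^{LS})$ is feasible for Hard E-SVM. For any feasible pair $(w,b)$, the function $g(x)=(x,w)+b-f^{LS}(x)$ satisfies Eq. (4) as before. Since $w^{LS}=S^+m=(\kappa/\lambda)(c_1-c_2)$,

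$$\|w\|_2^2-\|w^{LS}\|_2^2=\|w-w^{LS}\|_2^2+\frac{2\kappa}{\lambda}\big(g(c_1)-g(c_2)\big).$$

Hence $(w^{LS},b^{LS})$ is optimal, and every optimal pair has $w=w^{LS}$. Eq. (4) then gives $b=b^{LS}$. □

## 3 Hard M-SVM versus LS-SVM for multi-class classifications

Suppose now that there are $k\ge3$ nonempty classes. The one-against-rest method trains a binary decision function $f_j$ for each class $j$ against the union of the others. It assigns $x$ to a class that maximizes $f_j(x)$. The multi-class result [9, Theorem 3.1] follows directly from the binary one.

**Theorem 3.1** (Ye and Xiong) *Suppose that $x_1,\dots,x_n$ are linearly independent. Then one-against-rest LS-SVM and one-against-rest Hard M-SVM produce the same functions $f_1,\dots,f_k$. The $j$-th normal vector of Hard M-SVM may be taken to be a positive multiple of $c_j-\hat c_j$, where $c_j$ and $\hat c_j$ are the centroids of class $j$ and of its complement.*

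**Proof** Each binary problem uses all $n$ points, so each has linearly independent data and the same matrix $S$. Apply Theorem 2.1 to each. □

## 4 Discussions

Table 1 shows what replaces each stage of the original proof. Both proofs start from the same formula for the LS-SVM solution.

Table 1: Ingredients of the two proofs of Theorem 2.1.

| Stage | Ye and Xiong [9] | This paper |
|---|---|---|
| Each class projects to one point | Singular value decomposition, matrix square root, two scatter matrices, orthogonal completion, rank count | The minimum of $L$ is zero |
| The margin is maximal | Closest-point characterization of SVM, orthogonal decomposition | Eqs. (4) and (5) |
| Scale and bias agree | Separate computation, using a norm found in the first stage | Not needed, since the candidate is $f^{LS}$ itself |

The squared-margin argument of [5] does not give Theorem 2.1 as it stands. For $f(x)=(x,w)_S+b$, the identity $S^+SS^+=S^+$ yields

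$$\|w\|_S^2=\frac1n\sum_i f(x_i)^2-f(c)^2 .$$

In [5] the last term is zero, so the bounds $f(x_i)^2\ge1$ suffice. With a free bias, that term varies over the feasible set, even for balanced classes. Our proof does not rewrite the objective in terms of the training scores. The bias cancels in the difference $g(c_1)-g(c_2)$, and the class sizes enter Eq. (5) only through the positive constant $\kappa$.

One could also assemble a proof by whitening the data and combining the piling result of [1] with the optimality criterion of [3]. That route relies on both results and on the Karush-Kuhn-Tucker conditions, and it still leaves the scale and the bias to be matched.

## 5 Conclusions

We have given a short, self-contained proof of the equivalence between LS-SVM and Hard M-SVM. The least squares solution makes every margin constraint tight, and a comparison at the two class centroids shows that it gives the only optimal decision function. The same argument yields the Euclidean and one-against-rest versions. Together with the normal equations, it also shows that an exact affine fit of the labels is necessary and sufficient for the equivalence.
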